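# PROBABILISTIC CONSTRAINTS WITH A TECHNOLOGY MATRIX DRIVEN BY FEW RANDOM FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random part of the matrix $(A,-\beta)$ is supposed to have $r$ linearly independent rows and $s$ linearly independent columns, and to depend linearly on $N$ factors with a joint density. We ask how small $N$ can be if $\mathsf P(Ax-\beta\in K)\ge p$ is to define a convex set for every constant part and every closed convex cone $K$ with interior points. Prékopa's sufficient condition requires $N\ge rs$. It is proved that, for $p$ near enough to 1, the least $N$ is the least target dimension of a nonsingular bilinear map on $\mathbb R^r\times\mathbb R^s$. For every $p\in[1/2,1)$ it is at most $163(r+s)$, and $N=r=s$ is possible exactly for $N=1,2,4,8$. For normal factors, nonsingularity is shown to be necessary and sufficient for this convexity property to hold at high levels.

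## 1 Introduction

Let $A$ be a random $m\times n$ matrix and $\beta$ a random $m$-vector. Our subject is the probabilistic constraint

$$G(x)=\mathsf P(Ax-\beta\in K)\ge p,\qquad 0<p<1. \tag{1.1}$$

Here $K$ is a *cone*, which will always mean a closed convex cone with interior points. The nonpositive orthant gives the system $Ax\le\beta$. Other polyhedral cones give systems formed from linear combinations of its rows, or express the solvability of a second stage $Ax+Wy=\beta$, $y\ge0$.

In practice the coefficients are often governed by a few common causes, or their covariances are estimated from a few observations. Both situations lead to the representation

$$(A,-\beta)=A_0+\Xi,\qquad \Xi=\xi_1A_1+\dots+\xi_NA_N\ne0, \tag{1.2}$$

where the matrices $A_k$ are constant and $(\xi_1,\dots,\xi_N)$ has a density. We call $\Xi$ a *model with $N$ factors*. It is a *normal model* if the factors are independent standard normal variables. The model is *convex at level $p$* if the solution set of (1.1) is convex for every $A_0$ and every cone $K$. This is a property of the random part alone, and an individual constraint may be convex without it.

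With a prime denoting transposition, put

$$f(y,z)=(y'A_1z,\dots,y'A_Nz)',\qquad q(y,z)=|f(y,z)|^2,\qquad y\in\mathbb R^m,\ z\in\mathbb R^{n+1}.$$

Let $Y_0=\{y\mid f(y,\cdot)=0\}$ and $Z_0=\{z\mid f(\cdot,z)=0\}$. If these subspaces have codimensions $r$ and $s$, the model has *type* $(r,s)$. It is *nonsingular* if $f(y,z)\ne0$ whenever $y\notin Y_0$ and $z\notin Z_0$. In a normal model $q(y,z)$ is the variance of $y'\Xi z$.

Prékopa [18] proved that $\mathsf P(Ax\le\beta)\ge p$ defines a convex set for $p\ge1/2$ if the entries are jointly normal and their covariance matrix is a Kronecker product. This hypothesis survives linear combinations of the rows, so such a model is convex at these levels in our sense. Its covariance matrix has rank $rs$, however, so it needs $rs$ factors. We ask *how many factors convexity really needs*. Denote by $N_p(r,s)$ the least number of factors in a model of type $(r,s)$ which is convex at level $p$.

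The answer turns out to be topological. A singular model is convex at no level, whatever the density of its factors. A nonsingular normal model is convex at all sufficiently high levels. Hence, for $p$ near 1, $N_p(r,s)$ is the least dimension which admits a nonsingular bilinear map. If $\min(r,s)\le9$, we determine $N_p(r,s)$ for all $p\ge1/2$. For example, type $(5,5)$ needs exactly 8 factors, where the Kronecker condition needs 25. For the other types and fixed $p\ge1/2$, we determine it up to an absolute constant factor.

The closest earlier results concern independent normal rows. Henrion and Strugarek [13] proved convexity for positive definite row covariances, above a level which depends on the means. Prékopa, Yoda and Subasi [19] showed that uniform quasi-concavity of the row probabilities, a property stronger than convexity of the joint constraint, forces proportional covariances. Sufficient conditions for elliptical distributions are given in [1] and [16]. We know of no earlier characterization of the covariance matrices which give convexity, and of no study of the number of factors.

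Section 2 contains an inequality for the normal distribution, and Section 3 the convexity theorems. The factors are counted in Section 4, and Section 5 is devoted to computational questions.

We shall use three known theorems. Below $\gamma$ is the standard normal measure in $\mathbb R^m$, and $\Phi,\varphi$ are the standard normal distribution function and density on the line. The Jacobian matrix of a map $T$ is $DT$.

**THEOREM 1** *Let $C\subset\mathbb R^m$ be convex with $\gamma(C)=\Phi(u)$, $u$ finite, and let $\gamma_C$ be $\gamma$ conditioned on $C$.*

(a) (Ehrhard [10].) *The function $\mu\mapsto\Phi^{-1}(\gamma(C+\mu))$ is concave. The integral of the density of $\gamma$ over $\partial C$ is at least $\varphi(u)$.*

(b) (Brascamp and Lieb [5].) *The variance of a smooth function $h$ under $\gamma_C$ is at most $\int|\nabla h|^2d\gamma_C$.*

(c) (Caffarelli [6], see also [8].) *There is a Lipschitz map $T$ carrying $\gamma$ to $\gamma_C$ such that, for almost all $v$, the matrix $DT(v)$ is symmetric, has its eigenvalues in $(0,1]$, and has determinant $\Phi(u)\exp\frac12(|T(v)|^2-|v|^2)$.*

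**THEOREM 2** (Calderón [7].) *A nonnegative form which is quadratic in $\alpha\in\mathbb R^2$ and quadratic in $y\in\mathbb R^m$ is a sum of squares of bilinear forms.*

Let $r\#s$ be the least $N$ for which there is a bilinear $f:\mathbb R^r\times\mathbb R^s\to\mathbb R^N$ vanishing only when $y=0$ or $z=0$. Let $r*s$ be the least $N$ for which one can have $|f(y,z)|=|y||z|$. Let $r\circ s$ be the least $N$ such that $(X+Y)^N=0$ in the ring $\mathbb F_2[X,Y]/(X^r,Y^s)$. The next theorem collects results of Hurwitz, Radon, Stiefel, Hopf, Adams [2] and others, see [20, Chapter 12].

**THEOREM 3** *We have $r\circ s\le r\#s\le r*s$, with equality throughout if $\min(r,s)\le9$. If $s$ is an odd multiple of $2^{4i+j}$, $0\le j\le3$, then each of the equations $r\#s=s$ and $r*s=s$ is equivalent to $r\le8i+2^j$.*

## 2 An inequality concerning the normal distribution

Let $C$ be as in Theorem 1. Write $\langle h\rangle=\int h\,d\gamma_C$ and

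$$b=\langle v\rangle,\qquad M=I-\langle vv'\rangle .$$

For small $t$, let $F(t)$ be the probability of $C$ under the normal distribution with mean $tw$ and covariance matrix $I+2tS+t^2Q$, where $S,Q$ are symmetric. We estimate the second derivative of $\log F$ independently of $w$. The method, a Neumann problem combined with Bochner's formula, follows the ideas of [9] and [15]. The operator norm is denoted by $\|\cdot\|$.

**THEOREM 4** *Let $B$ be any matrix with $B+B'=2S$, and put*

$$\Delta=\frac{d^2}{dt^2}\log F(t)\Big|_{t=0}+\operatorname{tr}\big((Q-BB')M\big).$$

*Then*

$$\Delta\le\operatorname{tr}(BB'M)+2|B'b|^2, \tag{2.1}$$

$$\Delta\le 2u^{-2}\|B\|^2\operatorname{tr}M\qquad\text{if } u>0, \tag{2.2}$$

$$\Delta\le(\sigma^2-1)^{-1}\operatorname{tr}(BB'M)\qquad\text{if } \sigma=u-\sqrt{m-1}>1. \tag{2.3}$$

PROOF. All quantities depend continuously on finitely many normal moments of $C$. By approximation we may therefore suppose that $C$ is compact and has a smooth boundary, with outer unit normal $\nu$. A supporting half-space has measure at least $\Phi(u)$, so $v'\nu\ge u$ on $\partial C$.

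Let $[h]$ denote the integral over $\partial C$ of $h$ times the density of $\gamma_C$. For a vector field $Z$ put $\delta Z=v'Z-\operatorname{div}Z$. The divergence theorem reads

$$\langle h\,\delta Z\rangle=\langle Z'\nabla h\rangle-[h\,Z'\nu]. \tag{2.4}$$

Let $U$ be a smooth field tangent to $\partial C$, and let $Z=(DU)U+(\delta U)U$. Then $\delta Z=(\delta U)^2-|U|^2-\operatorname{tr}((DU)^2)$. On the boundary $-Z'\nu$ is the second fundamental form at $U$, which is nonnegative. Hence

$$\langle(\delta U)^2\rangle\ge\langle|U|^2+\operatorname{tr}((DU)^2)\rangle. \tag{2.5}$$

For $e\in\mathbb R^m$ introduce

$$R(e)=\sup_h\big(2[h\,e'\nu]-\mathcal N(h)\big),\qquad \mathcal N(h)=\langle h^2+|\nabla h|^2\rangle,$$

where $h$ runs over the smooth functions on $C$. This is the squared norm of the functional $h\mapsto[h\,e'\nu]$, so $R$ is a positive semidefinite quadratic form. We first prove, with $e_1,\dots,e_m$ the unit coordinate vectors, that

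$$\Delta\le\sum_{j=1}^mR(Be_j). \tag{2.6}$$

Adding a matrix $Q_1$ to $Q$ multiplies the normal density by $1+\frac12t^2(v'Q_1v-\operatorname{tr}Q_1)+O(t^3)$. This changes the second derivative of $\log F$ by $-\operatorname{tr}(Q_1M)$. Thus $\Delta$ does not depend on $Q$, and we take $Q=BB'$. Put $V=w+Bv$ and $g=\delta V=v'V-\operatorname{tr}B$. Up to a constant factor,

$$F(t)=\int_C\frac{e^{-|v_t|^2/2}}{\det(I+tB)}\,dv,\qquad v_t=(I+tB)^{-1}(v-tw)=v-tV+t^2BV+O(t^3).$$

Differentiating, and then applying (2.4) to $BV$, we obtain

$$\begin{aligned}\Delta&=\operatorname{Var}g+\operatorname{tr}B^2-\langle|V|^2+2v'BV\rangle\\&=\operatorname{Var}g-\operatorname{tr}B^2-\langle|V|^2\rangle+2[\nu'BV],\end{aligned} \tag{2.7}$$

where the variance refers to $\gamma_C$.

Let $\phi$ be a smooth solution of the Neumann problem $\delta\nabla\phi=\text{const}$, $\nu'\nabla\phi=\nu'V$, the constant being fixed by the solvability condition. Then $U=V-\nabla\phi$ is tangent to $\partial C$ and $\delta U=g-\langle g\rangle$. Since $\nabla g=V+B'v$, two applications of (2.4) give

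$$\operatorname{Var}g=\langle U'\nabla g\rangle=\langle U'V+\operatorname{tr}(B\,DU)\rangle-[\nu'BU].$$

Subtract (2.5) from twice this equation. The matrix $B-DU$ is the Hessian of $\phi$, hence symmetric, and we find

$$\operatorname{Var}g\le\langle|V|^2\rangle+\operatorname{tr}B^2-\sum_j\mathcal N(\partial_j\phi)-2[\nu'BU].$$

By (2.7), $\Delta\le2[\nu'B\nabla\phi]-\sum_j\mathcal N(\partial_j\phi)$, which proves (2.6). It remains to estimate $R$ in three ways. We write $\ell(v)=e'v$.

*Proof of* (2.1). The form $\mathcal D(h_1,h_2)=\langle\nabla h_1'\nabla h_2\rangle-\operatorname{Cov}(h_1,h_2)$ is positive semidefinite by Theorem 1(b). We have

$$[h\,e'\nu]=\mathcal D(\ell,h)-(e'b)\langle h\rangle,\qquad\mathcal D(\ell,\ell)=e'Me+(e'b)^2,$$

and $\mathcal D(h,h)+\langle h\rangle^2\le\mathcal N(h)$. The Cauchy–Schwarz inequality gives $R(e)\le e'Me+2(e'b)^2$, as required.

*Proof of* (2.2). Take $T$ from Theorem 1(c), and put

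$$J=\int\big(|T-v|^2+\operatorname{tr}((I-DT)^2)\big)\,d\gamma.$$

For a smooth field $Z$, integration by parts gives $\int v'Z(T)\,d\gamma=\int\operatorname{tr}(DZ(T)\,DT)\,d\gamma$. Therefore

$$[Z'\nu]=\int\Big\{\operatorname{tr}\big(DZ(T)(I-DT)\big)-(T-v)'Z(T)\Big\}d\gamma\le\Big(J\sum_j\mathcal N(Z_j)\Big)^{1/2},$$

so the trace of $R$ is at most $J$. As in [8], the determinant formula and an integration by parts yield

$$-\log\Phi(u)=\int\Big\{\tfrac12|T-v|^2+\operatorname{tr}(DT-I)-\log\det DT\Big\}d\gamma\ge\tfrac12J,$$

because $t-1-\log t\ge\frac12(1-t)^2$ on $(0,1]$. On the other hand, Theorem 1(a) gives

$$\operatorname{tr}M=[v'\nu]\ge\frac{u\varphi(u)}{\Phi(u)}\ge u^2\,\frac{1-\Phi(u)}{\Phi(u)}\ge-u^2\log\Phi(u).$$

Thus the trace of $R$ is at most $2u^{-2}\operatorname{tr}M$, and (2.6) gives (2.2).

*Proof of* (2.3). Let $a=\sqrt{m-1}$, and consider the Lipschitz field $Z=(1-a/|v|)_+v$. On $\partial C$ we have $|v|\ge v'\nu\ge u$, so $Z'\nu\ge\sigma$. The function $|Z|^2-\delta Z$ vanishes for $|v|<a$, and for $|v|>a$ it equals $1+(|v|-a)(a^2/|v|-a)\le1$. Hence

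$$\sigma[h^2]\le[h^2Z'\nu]=\langle2hZ'\nabla h-h^2\delta Z\rangle\le\mathcal N(h). \tag{2.8}$$

In particular $\sigma R(e)\le[(e'\nu)^2]$.

Let $\psi$ solve $\delta\nabla\psi+\psi=0$, $\nu'\nabla\psi=e'\nu$. By (2.4), $\langle h\psi+\nabla h'\nabla\psi\rangle=[h\,e'\nu]$ for every $h$. It follows that $R(e)=\mathcal N(\psi)$ and, taking $h=\ell$, that $\langle\ell\psi+e'\nabla\psi\rangle=e'Me$. The field $U=e-\nabla\psi$ is tangent to $\partial C$, and $\delta U=\ell+\psi$. So (2.5) and (2.8) give

$$e'Me+\langle\psi^2\rangle\ge\sum_j\mathcal N(\partial_j\psi)\ge\sigma[|\nabla\psi|^2]\ge\sigma[(e'\nu)^2]\ge\sigma^2R(e).$$

As $\langle\psi^2\rangle\le R(e)$, we get $(\sigma^2-1)R(e)\le e'Me$, and (2.3) follows. $\square$

## 3 Convexity theorems concerning the constraint (1.1)

The probability $\mathsf P((A_0+\Xi)z\in K)$ equals $G(x)$ at $z=(x',1)'$, and it is unchanged when $z$ is multiplied by a positive number. The solution set of (1.1) is therefore convex if and only if the corresponding set of vectors $z$ with positive last component is convex.

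**THEOREM 5** *A model which is convex at some level $p\in(0,1)$ is nonsingular.*

PROOF. Suppose that $f(y_1,z_1)=0$, where $y_1\notin Y_0$ and $z_1\notin Z_0$. We may take the last component of $z_1$ nonnegative. Choose $z_2$ with positive last component and $f(y_1,z_2)\ne0$, and choose $y_2$ with $f(y_2,z_1)\neq0$. Both pairs $y_1,y_2$ and $z_1,z_2$ are linearly independent. The random variables $X=y_1'\Xi z_2$ and $Y=y_2'\Xi z_1$ have densities. Put also $\tilde Y=y_2'\Xi z_2$.

Consider the events that $X$, $Y$ and $-Y$ do not exceed their respective $p$-quantiles. Each has probability $p$, and the last two differ by an event of positive probability. Changing the sign of $y_2$ if necessary, we may suppose that the first two have an intersection of probability less than $p$. Passing to slightly higher quantiles, we find $c_1,c_2$, and then a large $c_3$, such that

$$\mathsf P(X\le c_1,\ Y\le c_2)<p,\qquad\mathsf P(Y\le c_2)>p,\qquad\mathsf P(X\le c_1,\ \tilde Y<c_3)>p.$$

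Let

$$K=\{v\mid y_1'v\le0,\ y_2'v\le0\}. \tag{3.1}$$

For $\varepsilon>0$ choose $A_0$ with $y_1'A_0z_1=-\varepsilon$, $y_1'A_0z_2=-c_1$, $y_2'A_0z_1=-c_2$ and $y_2'A_0z_2=-c_3$. At $z_1+tz_2$, $t>0$, the probability in question is

$$\mathsf P(X\le c_1+\varepsilon/t,\ \ Y+t\tilde Y\le c_2+tc_3).$$

If $\varepsilon$ is small, this is less than $p$ at $t=\sqrt\varepsilon$. With this $\varepsilon$ fixed, it exceeds $p$ for all sufficiently small and all sufficiently large $t$. Thus convexity fails. $\square$

For a nonsingular model we define the *distortion* $\lambda\ge1$ as the least number such that

$$q(y_1,z_1)\,q(y_2,z_2)\le\lambda^4\,q(y_1,z_2)\,q(y_2,z_1)\qquad\text{for all }y_1,y_2,z_1,z_2. \tag{3.2}$$

The form $q$ is positive on the product of the unit spheres of $Y_0^\perp$ and $Z_0^\perp$. Hence $\lambda$ is finite, and equality in (3.2) is attained with positive terms. The number $4\log\lambda$ is Birkhoff's projective diameter [4] of the family of forms $q(y,\cdot)$. Under Prékopa's condition $\lambda=1$. We write $\rho=\frac12(\lambda-\lambda^{-1})$.

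**THEOREM 6** *A nonsingular normal model with distortion $\lambda$ is convex at level $p=\Phi(u)$ in each of the following cases:*

(a) $\lambda\le5/4$ *and* $u\ge0$;

(b) $u\ge(\lambda^3-\lambda)/\sqrt2$;

(c) $u\ge\frac12(\lambda+\lambda^{-1})+\sqrt{m-1}$.

PROOF. In (b) and (c) we may suppose $\lambda>1$, since otherwise (a) applies. Let $K\ne\mathbb R^m$, and let $e$ be an interior point of $K$. The function $g(v)=\min\{t\mid v+te\in K\}$ is finite and convex, and $K=\{g\le0\}$. Let $\tau(z,\mu)$ be the $p$-quantile of $g(\Xi z+\mu)$. It is unique, because the support of this variable is an interval or a point. The constraint (1.1) is equivalent to

$$\tau(z,A_0z)\le0,\qquad z=(x',1)'. \tag{3.3}$$

We shall prove that $\tau$ is convex on the half-space where the last component of $z$ is positive.

*Reduction to a positive form.* Fix $y_0\notin Y_0$. Add to the rows of $\Xi$ new independent copies of $\sqrt\varepsilon\,y_0'\Xi$. This replaces $q(y,z)$ by $q(y,z)+q(\sqrt\varepsilon|y|y_0,z)$, and multiplying out shows that (3.2) is preserved. Then perform the same operation on the columns, with some $z_0\notin Z_0$. The resulting form is positive for all nonzero $y,z$, and the quantiles converge to $\tau$ as $\varepsilon\to0$. We use $\lambda$ only through (3.2), so we may suppose that $q$ itself is positive in this sense.

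*Reduction to a second derivative.* Now $H(z,\mu)=\mathsf P(\Xi z+\mu\in K)$ is smooth for $z\ne0$. The function $t\mapsto\log H(z,\mu+te)$ is concave by [17], is negative, and tends to 0 as $t\to\infty$. Its derivative is therefore positive, and the equation $H(z,\mu+\tau e)=p$ shows that $\tau$ is smooth. Differentiate this equation twice along a line. We see that $\tau$ is convex provided that every function

$$F(t)=H(z+th,\ \mu+tw)\quad\text{with}\quad F(0)=p,\quad\dot F(0)=0$$

satisfies $\ddot F(0)\le0$.

After a linear change of coordinates in $\mathbb R^m$, the vector $\Xi z$ is standard normal, and

$$q(y,z+th)=y'(I+2tS+t^2Q)y.$$

Theorem 4 applies with $C=K-\mu$, and for every admissible $B$,

$$\ddot F(0)/p=\Delta-\operatorname{tr}\big((Q-BB')M\big). \tag{3.4}$$

The Hessian at 0 of $\eta\mapsto\gamma(C+\eta)$ is $-pM$. This function is $\Phi$ composed with a concave function whose value at 0 is $u\ge0$. Hence $M$ is positive semidefinite. (Ehrhard's theorem is used in a similar way in [11].)

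Besides the choice of $B$ we have one more freedom. Replacing $(h,w)$ by $(h-cz,w-c\mu)$ replaces $F(t)$ by $F(t/(1-ct))$, which does not change $\ddot F(0)$. If $h$ is a multiple of $z$, we can thus make $S=Q=0$, and (2.1) with $B=0$ finishes the proof. Otherwise write, for $|y|=1$,

$$q(y,z+th)=(1+a_yt)^2+\omega_y^2t^2,\qquad a_y=y'Sy,\quad a_y^2+\omega_y^2=y'Qy,\quad\omega_y>0.$$

The replacement subtracts $c$ from every $a_y$ and leaves every $\omega_y$ unchanged.

Consider the binary forms belonging to two unit vectors $y,\bar y$. By (3.2), the ratio $\kappa\ge1$ of their relative eigenvalues is at most $\lambda^4$. Computing the trace and the determinant gives

$$\kappa^{1/2}+\kappa^{-1/2}=\frac{(a_y-a_{\bar y})^2+\omega_y^2+\omega_{\bar y}^2}{\omega_y\omega_{\bar y}}.$$

Thus $(a_y-a_{\bar y})^2+(\omega_y-\omega_{\bar y})^2\le4\rho^2\omega_y\omega_{\bar y}$, and consequently

$$|a_y-a_{\bar y}|\le\rho(\omega_y+\omega_{\bar y}),\qquad\omega_y\le\lambda^2\omega_{\bar y}. \tag{3.5}$$

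*Case* (a). Let $\omega=\min\omega_y$ and $d=\max a_y-\min a_y$. By (3.5), $d\le(\lambda^3-\lambda)\omega\le\frac{45}{64}\omega$, so $2d^2\le\omega^2$. Take a unit vector $k$ of which $b$ is a multiple, and choose $c$ so that $k'Sk=0$. Define

$$B'=S+kk'S-Skk'.$$

Then $B+B'=2S$ and $B'k=0$. Let $S_0$ differ from $S$ by a multiple of $I$ and have norm $d/2$. For a unit vector $y\perp k$,

$$B'y=S_0y+\big\{(y'S_0k)k-(k'S_0k)y\big\}.$$

The vector in braces has length at most $|S_0k|$. Hence $\|B\|\le d$ and $2BB'\preceq\omega^2I\preceq Q$. Now (3.4) and (2.1) give $\ddot F(0)/p\le\operatorname{tr}((2BB'-Q)M)\le0$.

*Cases* (b) *and* (c). By (3.5) the intervals $[a_y-\rho\omega_y,\,a_y+\rho\omega_y]$ meet pairwise, so they have a common point. Taking it for $c$, we achieve $|a_y|\le\rho\omega_y$ for all $y$. With $\theta=\rho^2/(1+\rho^2)$, this says that the form

$$\theta\alpha_0^2|y|^2+2\alpha_0\alpha_1\,y'Sy+\alpha_1^2\,y'Qy$$

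is nonnegative. By Theorem 2 it equals $|\alpha_0P_0y+\alpha_1P_1y|^2$ for some matrices $P_0,P_1$. Put $B=P_1'P_0$. Then $B+B'=2S$. Since $P_0'P_0=\theta I$ and $P_1'P_1=Q$, we also have $BB'\preceq\theta Q$. By (3.4) it suffices to prove

$$\Delta\le(1-\theta)\operatorname{tr}(QM). \tag{3.6}$$

In case (c), $\sigma^2-1\ge\rho^2=\theta/(1-\theta)$, so (3.6) follows from (2.3). In case (b), $u^2\ge2\rho^2\lambda^4$. Since $y'Qy/|y|^2=q(y,h)/q(y,z)$, inequality (3.2) gives $Q\succeq\lambda^{-4}\|Q\|I$. Hence (2.2) yields

$$\Delta\le\theta\rho^{-2}\lambda^{-4}\|Q\|\operatorname{tr}M\le(1-\theta)\operatorname{tr}(QM).\qquad\square$$

By Theorems 5 and 6, *three properties of a normal model are equivalent: nonsingularity, convexity at some level, and convexity at all sufficiently high levels.* The next theorem shows that the term $\lambda/2$ in (c) is exact for each individual model of large distortion.

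**THEOREM 7** *There is an absolute constant $\lambda_0\ge6$ such that every nonsingular normal model with $\lambda\ge\lambda_0$ fails to be convex at some level $p>\Phi(\lambda/2-3)$.*

PROOF. Take vectors giving equality in (3.2) with positive terms. The plane spanned by $z_1,z_2$ meets $Z_0$ only in 0, since otherwise $q(y_1,\cdot)$ and $q(y_2,\cdot)$ would be proportional on it. So these forms are positive definite on the plane. Diagonalize them simultaneously and rescale. We obtain a new basis $z_1,z_2$, with nonnegative last components, such that

$$q(y_1,\alpha_1z_1+\alpha_2z_2)=\frac{\lambda\alpha_1^2+\lambda^{-1}\alpha_2^2}{\lambda+\lambda^{-1}},$$

while $q(y_2,\cdot)$ arises by interchanging $\alpha_1$ and $\alpha_2$. Put

$$u=\rho-1,\quad\varepsilon=u^{-2},\quad z^0=z_1+z_2,\quad z^\pm=z^0\pm\varepsilon\sqrt{1+\rho^{-2}}\,(z_1-z_2).$$

The variables $y_1'\Xi z$ and $y_2'\Xi z$ have variance 1 at $z^0$. We choose the sign of $y_2$ so that their correlation there is nonpositive. At $z^\pm$ their standard deviations are $\sigma_\pm$ and $\sigma_\mp$, where $\sigma_\pm^2=(1\pm\varepsilon)^2+\varepsilon^2/\rho^2$.

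Take the cone (3.1), and choose $A_0$ so that

$$-y_1'A_0z^\pm=\sigma_\pm(u\mp u^{-3}),\qquad-y_2'A_0z^\pm=\sigma_\mp(u\pm u^{-3}).$$

Write $\bar\Phi=1-\Phi$. As $\lambda\to\infty$, the probability of violation at $z^\pm$ is at most

$$\bar\Phi(u-u^{-3})+\bar\Phi(u+u^{-3})=2\bar\Phi(u)+\varphi(u)\big(u^{-5}+O(u^{-9})\big).$$

Let $\bar\sigma=\frac12(\sigma_++\sigma_-)=1+\frac12\varepsilon^2\rho^{-2}(1+O(\varepsilon^2))$. Then $\frac12(\sigma_+-\sigma_-)=\varepsilon/\bar\sigma$, and both numbers $-y_i'A_0z^0$ equal

$$u_0=u\bar\sigma-u^{-5}/\bar\sigma=u-\tfrac12u^{-5}-u^{-6}+O(u^{-7}).$$

By Slepian's inequality [21], the probability of violation at $z^0$ is at least

$$1-\Phi(u_0)^2=2\bar\Phi(u)+\varphi(u)\big(u^{-5}+2u^{-6}+O(u^{-7})\big).$$

All implied constants are absolute. For large $\lambda$ we choose $1-p$ strictly between the two bounds, and then $p>\Phi(u-1)>\Phi(\lambda/2-3)$. A small common translation makes the last components of $z^+,z^0,z^-$ positive and preserves the strict inequalities. The points $z^\pm$ are now feasible, and their midpoint is not. $\square$

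This gives a converse of Prékopa's theorem. If a normal model is convex at every level $p\ge1/2$, then it is nonsingular and $\lambda<\lambda_0$. By (3.2), $q(y,z)$ then lies within the absolute factor $\lambda_0^4$ of the product of a quadratic form in $y$ and a quadratic form in $z$.

## 4 The least number of factors

The distortion involves the covariance of $\Xi$ only through the functionals $y'\Xi z$. It can therefore be small even when the covariance matrix has low rank. Standard estimates for random matrices exhibit this. A similar saving is known for randomizing channels [3].

**THEOREM 8** *Let the entries of the $r\times s$ matrices $A_1,\dots,A_N$ be drawn independently from the standard normal distribution.*

(a) *If $N\ge r+s-1$, the resulting model is almost surely nonsingular and of type $(r,s)$.*

(b) *If $t\ge0$ and $N\ge81(\sqrt r+\sqrt s+t)^2+1$, the probability that $\lambda\le5/4$ is positive and at least $1-2e^{-t^2/2}$.*

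(c) *For every $\varepsilon>0$ there is a finite $\lambda_\varepsilon$ such that $N\ge(1+\varepsilon)(r+s)$ implies $\lambda\le\lambda_\varepsilon$ with probability at least $1-2e^{-N}$.*

PROOF. (a) The systems $(y,z,A_1,\dots,A_N)$ with $|y|=|z|=1$ and $f(y,z)=0$ form a manifold of dimension $Nrs-N+r+s-2<Nrs$. Its projection to the space of the matrices has measure zero.

(b) Let $f_-$ and $f_+$ be the minimum and maximum of $|f(y,z)|$ over unit vectors, so that $\lambda\le f_+/f_-$. Let $a_N\in[\sqrt{N-1},\sqrt N]$ be the mean length of a standard normal $N$-vector. Gordon's inequalities [12], applied to the set of matrices $yz'$, give

$$\mathsf Ef_-\ge a_N-\sqrt r-\sqrt s,\qquad\mathsf Ef_+\le a_N+\sqrt r+\sqrt s.$$

By hypothesis $a_N\ge9(\sqrt r+\sqrt s+t)$. Hence $\mathsf E(4f_+-5f_-)\le0$, which proves that the probability is positive. Both $f_-$ and $f_+$ are 1-Lipschitz functions of the entries. By Gaussian concentration, each of the inequalities $f_-\ge\frac89a_N$ and $f_+\le\frac{10}9a_N$ fails with probability at most $e^{-t^2/2}$.

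(c) The same concentration gives $f_+\le4\sqrt N$ with probability at least $1-e^{-N}$. For small $\eta$, take $\eta$-nets of the two spheres, with at most $(3/\eta)^{r+s}$ pairs of points. For each pair $f(y,z)$ is a standard normal vector, so

$$\mathsf P\big(|f(y,z)|\le9\eta\sqrt N\big)\le(9\sqrt e\,\eta)^N\le(15\eta)^N.$$

The union of these events has probability at most $(45\,\eta^{\varepsilon/(1+\varepsilon)})^N$. This is at most $e^{-N}$ for a suitable $\eta=\eta(\varepsilon)$. Outside the exceptional events, $f_-\ge9\eta\sqrt N-2\eta f_+\ge\eta\sqrt N$, and so $\lambda\le4/\eta$. $\square$

We can now answer the question of the Introduction.

**THEOREM 9** *Let $1/2\le p<1$.*

(a) *We have $r\#s\le N_p(r,s)\le163(r+s)$.*

(b) *For given $r,s$ and all $p$ sufficiently near 1, $N_p(r,s)=r\#s$.*

(c) *If $\min(r,s)\le9$, then $N_p(r,s)=r\circ s$.*

(d) *If $s$ is an odd multiple of $2^{4i+j}$, $0\le j\le3$, then $N_p(r,s)=s$ if and only if $r\le8i+2^j$. In particular, $N_p(s,s)=s$ if and only if $s=1,2,4$ or $8$.*

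(e) *For every $\varepsilon>0$ there is a $p_\varepsilon<1$ such that $N_p(r,s)\le\lceil(1+\varepsilon)(r+s)\rceil$ for all $r,s$ and all $p\ge p_\varepsilon$.*

*The lower bounds hold for all densities of the factors, and the upper bounds are realized by normal models.*

PROOF. If a model is convex at level $p$, Theorem 5 shows that $f$ is a nonsingular bilinear map on $Y_0^\perp\times Z_0^\perp$. Hence $N\ge r\#s$. The upper bound in (a) follows from Theorem 8(b) with $t=0$ and Theorem 6(a), since $81(\sqrt r+\sqrt s)^2+1\le163(r+s)$.

A nonsingular bilinear map into $\mathbb R^{r\#s}$ defines a normal model of finite distortion, so Theorem 6(b) gives (b). A map with $|f(y,z)|=|y||z|$ has $\lambda=1$, so $N_p(r,s)\le r*s$ by Theorem 6(a). Statements (c) and (d) now follow from Theorem 3. Finally, (e) follows from Theorems 8(c) and 6(b). $\square$

The coefficient $1+\varepsilon$ in (e) cannot be replaced by a number less than 1, because $r\circ r=2r-2$ when $r-1$ is a power of two. The four square cases of (d) are realized by multiplication by a standard normal real number, complex number, quaternion or octonion.

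We have not decided whether $N_p(r,s)=r\#s$ holds for all types and all $p\ge1/2$. The constants $5/4$ and $163$ are not claimed to be best possible.

## 5 Computational treatment of the constraint (1.1)

Under the conditions of Theorem 6, the left-hand side of (3.3) is a finite convex function of $x$. Together with a convex objective and further convex constraints it gives a convex programming problem. Its values are quantiles, and each trial in their simulation requires only the $N$ factors.

Suppose that a normal distribution is fitted to $N+1$ independent observations of $(A,-\beta)$, using the ordinary sample mean and sample covariance matrix. The result is a normal model whose matrices $A_k$ are, up to a common scalar, $N$ orthonormal contrasts of the observations. If the observations have a density and $N\ge m+n$, Theorem 8(a) shows that the fitted model is almost surely convex at all sufficiently high levels.

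Suppose instead that the true distribution is normal, of type $(r,s)$, and satisfies Prékopa's condition. Linear changes of $y$ and $z$, which do not affect $\lambda$, bring us to the setting of Theorem 8(b). Thus a number of observations of order $r+s$ preserves convexity at every level $p\ge1/2$, with high probability. This is so although, for large $r$ and $s$, the sample covariance matrix has a rank far below $rs$.

For special patterns the criterion is easy to apply.

- If the entries of $\Xi$ are independent, the model is nonsingular exactly when the random positions fill a submatrix. Indeed, a constant entry whose row and column both contain random entries gives a zero of $f$ at a pair of coordinate vectors.
- A Toeplitz matrix with one factor for each diagonal is nonsingular, since $f$ is then multiplication of polynomials, up to the order of the coefficients.
- A circulant matrix of order at least two, with one factor for each cyclic diagonal, is singular. To see this, take $y=(1,\dots,1)'$ and $z\perp y$.

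In general it is co-NP-hard to decide whether a normal model, given by integer matrices, is convex at some level. The reduction is of the usual kind for bilinear systems, compare [14]. Given $c\in\mathbb Z^m$ with $m=n+1\ge2$, take as components of $f$ the forms

$$y_iz_j-y_jz_i,\qquad y_iz_i-y_1z_1,\qquad(c'y)(c'z),\qquad 1\le i,j\le m.$$

The first group gives $Y_0=Z_0=\{0\}$, and it forces nonzero $y,z$ with $f(y,z)=0$ to be parallel. The model is therefore singular exactly when $\sum\pm c_i=0$ for some choice of signs, which is the partition problem.
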